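\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Regularity of Optimal Interfaces in Weighted Steklov Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 35R35, 49Q10, 49R05}
\keywords{Steklov eigenvalues, spectral optimization, free boundary regularity, unstable obstacle problem, Simons cone}

\begin{abstract}
We study the densities that minimize the $k$th weighted Steklov eigenvalue of a smooth bounded domain $\Omega\subset\R^N$, $N\ge3$, under pointwise bounds and a mass constraint. We prove that every minimizer is bang--bang and that, for $N\le5$, the interface between the two materials is a compact $C^\infty$ hypersurface of $\partial\Omega$. In higher dimensions it is $C^\infty$ outside a closed set of Hausdorff dimension at most $N-6$. Nothing is assumed about $k$ or about the multiplicity of the eigenvalue. Blow-ups at singular points are minimizers of the thin unstable obstacle problem on $\R^n$, $n=N-1$. We show that this problem has no singular minimizing cones for $n\le4$, and that the Simons cone in $\R^6$ is minimizing. Its critical dimension is therefore five or six.
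\end{abstract}
\maketitle

\section{Introduction}

Arranging two materials so as to lower a frequency of vibration is a classical design problem. It was solved for strings by Krein \cite{Kr}, and for membranes it is known as the composite membrane problem \cite{CGIKO}. When the mass lies on the boundary of the body, the frequencies are given by Steklov eigenvalues; see \cite{CGGS} for a survey. Optimal designs can rarely be found explicitly, so the basic question is what the interface between the materials can look like.

In this paper, we address this question for all Steklov eigenvalues. Let $\Omega\subset\R^N$, $N\ge3$, be bounded and connected, with $C^\infty$ boundary $\Sigma$. For a positive density $\rho$, consider
\begin{equation}\label{eq:pde}
\Delta u=0\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\mathbf n}=\lambda\rho u\ \text{ on }\Sigma .
\end{equation}
Its eigenvalues $0=\lambda_0(\rho)<\lambda_1(\rho)\le\cdots$ are
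\[
\lambda_k(\rho)=\min_{\substack{E\subset H^1(\Omega)\\ \dim E=k+1}}\ \max_{0\ne v\in E}\frac{\int_\Omega|\nabla v|^2\,dx}{\int_\Sigma\rho v^2\,dS}.
\]
Given $k\ge1$, $0<\alpha<\beta$ and $\alpha|\Sigma|<\gamma<\beta|\Sigma|$, the problem is
\begin{equation}\label{eq:min}
\min_{\rho\in\mathcal M}\lambda_k(\rho),\qquad
\mathcal M=\Bigl\{\rho\in L^\infty(\Sigma):\ \alpha\le\rho\le\beta,\ \int_\Sigma\rho\,dS=\gamma\Bigr\}.
\end{equation}

Kao and Mohammadi \cite{KM} proved that \eqref{eq:min} has a bang--bang solution $\alpha+(\beta-\alpha)\chi_{\hat D}$ with $\hat D$ measurable. They computed minimizers on the disk and proposed the study of their geometry and topology. The planar problem with $\alpha=0$ is treated by Kao, Osting, Tan and Viator \cite{KOTV}. For that problem on the disk, Sun \cite{Sun} showed that all local minimizers are bang--bang and found the minimizer of $\lambda_1$.

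For the first eigenvalue of the composite membrane, Chanillo and Kenig \cite{CK} proved partial regularity of the interface, and Chanillo, Kenig and To \cite{CKT} proved full regularity in the plane. The underlying free boundary problem is the unstable obstacle problem of Monneau and Weiss \cite{MW}; see \cite{FMP} for recent applications to optimal control. That theory rests on the implicit function theorem at noncritical points of the eigenfunction. This tool is not available for \eqref{eq:pde}, whose eigenfunctions need not be Lipschitz. Gonz\'alez, Lee and Lee \cite{GLL} point out this obstruction for the fractional composite membrane, and leave the smoothness of its interface open. We are not aware of a published regularity theorem for the interface in \eqref{eq:min} with $N\ge3$.

The local model for \eqref{eq:min} is the thin unstable obstacle problem, studied by Allen and Smit Vega Garcia \cite{AS}. With $n=N-1$, it asks for minimizers, under compactly supported perturbations, of
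\begin{equation}\label{eq:J}
J(U)=\frac12\int_{\R^{n+1}_+}|\nabla U|^2-\int_{\R^n}U_+ .
\end{equation}

Our contributions are the following. 1) Every solution of \eqref{eq:min} is bang--bang. Its interface is a $C^\infty$ hypersurface if $N\le5$, and is $C^\infty$ outside a closed set of dimension at most $N-6$ otherwise (Theorem~\ref{thm:main}). In particular, for a solid in $\R^3$ it consists of finitely many disjoint smooth closed curves. 2) Blow-ups at singular points minimize \eqref{eq:J}, even when the eigenvalue is multiple and the Lagrange multiplier is not unique (Theorem~\ref{thm:blowup}). 3) Problem \eqref{eq:J} has no homogeneous minimizer of degree one for $n\le4$ (Theorem~\ref{thm:nocones}). 4) It has one for $n=6$, whose interface is the Simons cone (Theorem~\ref{thm:simons}). Thus singularities appear in the model at least two dimensions earlier than for area-minimizing hypersurfaces \cite{BDG}. We do not decide the case $n=5$, and we do not realize the Simons cone in a bounded domain.

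Section~\ref{sec:prop} contains the properties of eigenfunctions and the optimality condition that we need. Section~\ref{sec:reg} proves smoothness at regular points, and Section~\ref{sec:cones} treats problem \eqref{eq:J}. The main theorem is proved in Section~\ref{sec:min}, and Section~\ref{sec:conc} lists open questions. Two technical lemmas are proved in the appendices.

\section{Properties of the eigenfunctions and the optimality condition}\label{sec:prop}

In this section, we fix a solution $\hat\rho$ of \eqref{eq:min} and reduce its optimality condition to a scalar equation on $\Sigma$. Throughout, $\delta\in(0,1)$ is arbitrary unless restricted.

We first recall some standard facts \cite{Ta}. Let $\G$ be the inverse of the Dirichlet-to-Neumann operator on functions of mean zero, with $\G1=0$. It is a classical pseudodifferential operator of order $-1$, so it maps $L^p$ to $W^{1,p}$ for $1<p<\infty$. Its kernel $G$ is symmetric and smooth off the diagonal, and in local coordinates
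\begin{equation}\label{eq:G}
|(\partial_x+\partial_y)^a\partial_x^bG(x,y)|\le C_{a,b}|x-y|^{1-n-|b|}.
\end{equation}
Put
\[
G_0(z)=c_n|z|^{1-n},\qquad c_n=\frac{\Gamma(\frac{n-1}2)}{2\pi^{(n+1)/2}},\qquad \mathcal Sf(x)=\int_\Sigma G_0(x-y)f(y)\,dS_y .
\]
Then $\G-\mathcal S$ has order $-2$. Hence it maps $L^\infty$ to $C^{1,\delta}$, and $G(x,y)/G_0(x-y)\to1$ at the diagonal.

On $\R^m$, let $\mathcal K_\ell$ be the space of kernels supported in $|x-y|\le1$ with
\[
|K(x,y)|\le C|x-y|^{-\ell},\qquad |\nabla_xK(x,y)|\le C|x-y|^{-\ell-1},
\]
normed by the best $C$. Kernels in $\mathcal K_{m-1}$ map $L^\infty$ to $C^{0,\delta}$. For $K\in\mathcal K_m$ we write
\[
L_Kg(x)=\int K(x,y)\,(g(x)-g(y))\,dy .
\]

\begin{lem}\label{lem:kernel}
If $K\in\mathcal K_m$, $g\in C^{0,\delta}$ and $r=|x-\tilde x|$, then
\[
\Bigl|L_Kg(x)-L_Kg(\tilde x)-(g(x)-g(\tilde x))\int_{|y-x|>2r}K(x,y)\,dy\Bigr|\le C\|K\|\,[g]_\delta\, r^\delta .
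\]
In particular, $L_K$ maps $C^{0,\delta}$ boundedly to $C^{0,\delta'}$ for $\delta'<\delta$.
\end{lem}
\begin{proof}
The ball $|y-x|\le2r$ contributes $O(r^\delta)$ to both values of $L_Kg$. Outside it, the remaining integrand is $(K(x,y)-K(\tilde x,y))(g(\tilde x)-g(y))=O(r|x-y|^{\delta-m-1})$.
\end{proof}

Let $u_0,\dots,u_k$ be $\hat\rho$-orthonormal eigenfunctions, with eigenvalues $\lambda_0\le\dots\le\lambda_k=:\lambda$. Set
\[
\sigma=\frac{\hat\rho-\alpha}{\beta-\alpha},\qquad \mu=\lambda(\beta-\alpha),\qquad P=\G\hat\rho=(\beta-\alpha)\G\sigma .
\]
The \emph{interface} is the compact set $\F=\supp\sigma\cap\supp(1-\sigma)$.

\begin{lem}\label{lem:eig}
On $\Sigma$ we have $u_i\in C^{0,\delta}$ and
\begin{equation}\label{eq:Z}
\nabla u_i=\lambda_i\bigl(u_i\nabla P+Z[u_i]\bigr),\qquad Z[u](x)=\int_\Sigma\nabla_xG(x,y)\,(u(y)-u(x))\,\hat\rho(y)\,dS_y .
\end{equation}
Moreover, $Z[u_i]\in C^{0,\delta}$ and $u_ie^{-\lambda_iP}\in C^{1,\delta}$.
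\end{lem}
\begin{proof}
Iterating $u_i=\lambda_i\G(\hat\rho u_i)+\text{const}$ gives $u_i\in W^{1,p}(\Sigma)$ for all $p<\infty$. The identity $\nabla\G(\hat\rho u_i)=u_i\nabla\G\hat\rho+Z[u_i]$ holds when $G$ is cut off near the diagonal, and it passes to the limit in distributions. Lemma~\ref{lem:kernel} gives the last assertions.
\end{proof}

Next, we derive an optimality condition that does not require $\lambda_k$ to be differentiable. Let $\mathcal X$ be the set of symmetric positive semidefinite matrices $(X_{ij})_{i,j=0}^k$ of trace one. Define
\[
w_X=\sum X_{ij}u_iu_j,\qquad z_X=\sum X_{ij}(\lambda-\lambda_j)u_iu_j,\qquad \D(g)=\int_\Sigma(g_+-\sigma g)\,dS .
\]
Note that $\int\hat\rho z_X=\sum X_{ii}(\lambda-\lambda_i)\ge0$. The integrand of $\D(g)$ is nonnegative, and $\D(g)=0$ exactly when
\begin{equation}\label{eq:sign}
\sigma=1\ \text{ a.e. on }\{g>0\},\qquad \sigma=0\ \text{ a.e. on }\{g<0\}.
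\end{equation}

\begin{lem}\label{lem:opt}
For every $\psi\in C^\infty(\overline\Omega)$ there are $X\in\mathcal X$ and $0\le\tau\le\max_\Sigma(1+\psi)^2w_X$ such that
\begin{equation}\label{eq:opt}
\int_\Sigma\hat\rho(1+\psi)^2z_X\,dS+\mu\,\D\bigl((1+\psi)^2w_X-\tau\bigr)\le\int_\Omega w_X|\nabla\psi|^2\,dx .
\end{equation}
\end{lem}
\begin{proof}
Put $v_i=(1+\psi)u_i$ and $Q(\rho)_{ij}=\int_\Omega\nabla v_i\cdot\nabla v_j-\lambda\int_\Sigma\rho v_iv_j$. If $Q(\rho)$ were negative definite for some $\rho\in\mathcal M$, then $\lambda_k(\rho)<\lambda$. So the convex set $Q(\mathcal M)$ can be separated from the open cone of negative definite matrices. This gives $X\in\mathcal X$ with $\operatorname{tr}XQ(\rho)\ge0$ on $\mathcal M$. Testing the equation for $u_j$ with $(1+\psi)^2u_i$, we find
\[
\operatorname{tr}XQ(\rho)=\int_\Omega w_X|\nabla\psi|^2-\int_\Sigma\hat\rho(1+\psi)^2z_X-\lambda\int_\Sigma(\rho-\hat\rho)f,\qquad f=(1+\psi)^2w_X .
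\]
Choose $\tau$ and $\rho\in\mathcal M$ with $\rho=\beta$ on $\{f>\tau\}$ and $\rho=\alpha$ on $\{f<\tau\}$. Then $\int(\rho-\hat\rho)f=(\beta-\alpha)\D(f-\tau)$.
\end{proof}

We call $(X,\tau)\in\mathcal X\times[0,\infty)$ a \emph{multiplier} if $\int\hat\rho z_X=\D(w_X-\tau)=0$. Taking $\psi=0$ shows that multipliers exist.

\begin{lem}\label{lem:mult}
For every multiplier, $z_X=0$, $\tau>0$, and $w_X=|v|^2$ for a vector $v$ of $\lambda$-eigenfunctions. On $\{w_X>0\}\supset\F$, the function $W=\frac1{2\mu}\log(w_X/\tau)$ vanishes on $\F$, satisfies \eqref{eq:sign}, and has the form
\begin{equation}\label{eq:W}
W=\G\sigma+R,\qquad \nabla R=\frac{v\cdot Z[v]}{(\beta-\alpha)|v|^2}\in C^{0,\delta}_{\rm loc}.
\end{equation}
\end{lem}
\begin{proof}
The rows and columns of $X$ with $\lambda_i<\lambda$ vanish. Hence $z_X=0$, and we take $v=X^{1/2}(u_0,\dots,u_k)^\top\ne0$.

Suppose $\tau=0$. Then $v=0$ a.e.\ on $\{\sigma<1\}$, so $\partial_{\mathbf n}v=\lambda\beta v$ and $v$ is smooth. It vanishes to infinite order on $\Sigma$ at a density point of its zero set. This is impossible, because the boundary trace of an unweighted Steklov eigenfunction has finite vanishing order \cite{Zhu}.

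Near a point where $w_X\neq\tau$ we have $\sigma\equiv0$ or $\sigma\equiv1$, so $w_X=\tau$ on $\F$. Finally, \eqref{eq:W} follows from \eqref{eq:Z}.
\end{proof}

The last lemma shows that approximate multipliers almost vanish on $\F$. It will replace a constraint qualification.

\begin{lem}\label{lem:rigid}
For $g$ in a bounded subset of $\mathcal V=\operatorname{span}\{u_iu_j\}$, we have $\D(g)\ge c\,\|g\|_{C(\F)}^{5/2}$ with $c>0$.
\end{lem}
\begin{proof}
Let $B\subset\Sigma$ be a small convex geodesic ball centered on $\F$, and let $B^\epsilon=\{x\in B:\dist(x,\F\cap B)<\epsilon\}$. We claim that $\int_{B^\epsilon}\sigma$ and $\int_{B^\epsilon}(1-\sigma)$ are at least $c_B\epsilon$ for small $\epsilon$. By symmetry, it suffices to treat the second integral.

The set $A=B\cap\supp\sigma$ has positive measure. If $\int_A(1-\sigma)>0$, this integral is carried by $\F\cap B$ and the claim follows. Otherwise $|B\setminus A|>0$. The $L^1$ Poincar\'e inequality for $\min(1,\dist(\cdot,A)/\epsilon)$ then gives
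\[
|\{x\in B:0<\dist(x,A)<\epsilon\}|\ge c_B\epsilon .
\]
This set lies in $B^\epsilon$, and $\sigma=0$ on it. The claim is proved.

Since $\mathcal V|_\F$ is finite-dimensional, its unit sphere is equicontinuous. So there is a finite family of such balls with the following property: for each $g$, either $g$ or $-g$ is at least $\frac12\|g\|_{C(\F)}$ on $\F\cap B$ for some $B$ in the family. As $g$ is bounded in $C^{0,2/3}(\Sigma)$, the same holds with $\frac14$ on $B^\epsilon$ for $\epsilon=c\|g\|_{C(\F)}^{3/2}$. Now apply the claim.
\end{proof}

\section{Regular points of the interface}\label{sec:reg}

This section is devoted to the points where $W$ has infinite slope. The results also hold in the \emph{flat case}: $\Sigma=\R^n$, $G=G_0$, the function $0\le\sigma\le1$ has compact support, and $W=\G\sigma+R$ satisfies \eqref{eq:sign} in an open set where $R$ is smooth.

Let $G_1$ be a smooth radial function equal to $G_0$ outside the unit ball, and let $G_r(z)=r^{1-n}G_1(z/r)$. Denote by $\mathcal S_r$ the operator with kernel $G_r$. Since $W-\mathcal S\sigma\in C^{1,\delta}$, we may define the slope at scale $r$ by
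\[
p(x,r)=\nabla\bigl(W-\mathcal S\sigma+\mathcal S_r\sigma\bigr)(x)\in T_x\Sigma .
\]
The idea of following such a quantity through the scales is due to Andersson, Shahgholian and Weiss \cite{ASW}, who used it for second derivatives.

\begin{prop}\label{prop:dich}
On a compact part of the domain of $W$, there are $M,r_0>0$ such that each zero $x$ of $W$ is of one of two types.
\begin{enumerate}
\item[(i)] (\emph{Singular}) $|p(x,r)|\le M$ for $r\le r_0$, and $|W(y)|\le M|y-x|$ for $|y-x|\le r_0$.
\item[(ii)] (\emph{Regular}) Near $x$, the set $\{W=0\}$ is a $C^1$ hypersurface of regular points, across which $W$ changes sign.
\end{enumerate}
\end{prop}
\begin{proof}
We have $|\mathcal S\sigma-\mathcal S_r\sigma|\le Cr$, $|\nabla^2\mathcal S_r\sigma|\le C/r$ and $|p|\le C\log(1/r)$. Hence
\begin{equation}\label{eq:taylor}
|W(y)-W(x)-p(x,r)\cdot(y-x)|\le C_0r\qquad\text{for }|y-x|\le r\le r_0 .
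\end{equation}
Let $W(x)=0$ and $t=\log(1/r)$. Then $dp/dt$ is the integral of $\sigma$ against the tangential part of $-r\partial_r\nabla G_r(x-\cdot)$. This kernel is $O(r^{-n})$ and is supported in $B_r(x)$. By \eqref{eq:sign} and \eqref{eq:taylor}, $\sigma$ agrees in $B_r(x)$ with the indicator of $\{p\cdot(y-x)>0\}$, except on a set of measure $Cr^n/|p|$. Replacing $\Sigma$ by $T_x\Sigma$ costs $O(r)=O(1/|p|)$. For a half-space of $\R^n$, the divergence theorem shows that the integral is the inner normal times $\int_{\R^{n-1}}(-r\partial_rG_r)=c_n|S^{n-2}|=1/\pi$. Therefore
\[
\Bigl|\frac{dp}{dt}-\frac{p}{\pi|p|}\Bigr|\le\frac{C_1}{|p|}.
\]

If $|p(x,r)|\le2\pi C_1$ for all $r\le r_0$, then (i) holds with $M=2\pi C_1+C_0$. Otherwise $|p(\tilde x,r)|>2\pi C_1$ for one $r$ and all zeros $\tilde x$ near $x$. From that scale on,
\[
\frac{d|p|}{dt}\ge\frac1{2\pi},\qquad \Bigl|\frac d{dt}\frac p{|p|}\Bigr|\le\frac{C_1}{|p|^2}.
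\]
So, uniformly in $\tilde x$, we have $|p|\to\infty$ and $p/|p|=\nu(\tilde x)+O(1/|p|)$ for a continuous unit field $\nu$. By \eqref{eq:taylor},
\[
W(y)=|p(\tilde x,s)|\,\bigl(\nu(\tilde x)\cdot(y-\tilde x)+o(s)\bigr),\qquad s=|y-\tilde x|,
\]
uniformly in $\tilde x$. In a chart, every nearby line parallel to $\nu(x)$ thus contains exactly one zero near $x$, and $W$ changes sign there. The resulting graph is $C^1$, with normal $\nu$.
\end{proof}

The linearization of $W=0$ along the interface is an operator of logarithmic order. The following lemma, proved in Appendix~A, inverts it without loss.

\begin{lem}\label{lem:log}
Let $K\in\mathcal K_m$ be symmetric and nonnegative, with $K\ge c|x-y|^{-m}$ on $B\times B$ for a ball $B\subset\R^m$. Let $f_0,f_1\in C^{0,\delta}(B)$. Suppose that $g\in L^\infty(\R^m)$ satisfies
\[
\int g\,(L_K\phi+f_1\phi)=\int f_0\phi\qquad\text{for all }\phi\in C_c^\infty(B).
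\]
Then $\|g\|_{C^{0,\delta}(B')}\le C(\|g\|_\infty+\|f_0\|_{C^{0,\delta}(B)})$ for $B'\Subset B$, with $C$ independent of $g$ and $f_0$.
\end{lem}

We combine it with tangential differentiation, in the spirit of the regularity theory for patches in fluid mechanics \cite{Ch,CCG}.

\begin{thm}\label{thm:smooth}
The regular points form a $C^\infty$ hypersurface.
\end{thm}
\begin{proof}
\emph{Step 1: The equation for the slope.}
Near a regular point, choose coordinates in which $dS=dx$ and $\sigma=\chi_{\{x_n>h(x')\}}$, with $h\in C^1$. Let $\zeta\ge0$ be a cutoff with small support, equal to one near the point. Put $\hat x=(x',h(x'))$ and
\begin{gather*}
K(x',y')=\zeta(\hat x)G(\hat x,\hat y)\zeta(\hat y),\\
A_i(x)=\partial_iR+\partial_i\G\bigl((1-\zeta)\sigma\bigr)+\int(\partial_{x_i}+\partial_{y_i})\bigl(G(x,y)\zeta(y)\bigr)\sigma(y)\,dy .
\end{gather*}
By \eqref{eq:G}, $A_i\in C^{0,\delta}$ near the point, and $K$ satisfies the assumptions of Lemma~\ref{lem:log} with $m=n-1$.

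Cut $G$ off near the diagonal by an even function of $x-y$, and differentiate the resulting approximation of $W(\hat x)=0$ in $x_i$, $i<n$. Integrate by parts, using $\partial_i\sigma=-\partial_ih\,\partial_n\sigma$, and remove the cutoff. For $g=\partial_ih$ we obtain
\begin{equation}\label{eq:slope}
L_Kg+A_n(\hat x)\,g=-A_i(\hat x)
\end{equation}
in the weak sense of Lemma~\ref{lem:log}. Hence $\nabla h\in C^{0,\delta}$ for all $\delta<1$.

\smallskip
\emph{Step 2: Tangential regularity of the data.}
Assume that $\nabla h\in C^{j,\theta}$ with $\theta\in\{\frac34,1\}$, and put $t=j+\theta$. We say that a function has \emph{$t$ derivatives in} a space $Y$ if its $x'$-derivatives $f$ of order at most $j$ are bounded in $Y$, together with their quotients $|e|^{-\theta}(f(\cdot+e)-f)$ for small $e\in\R^{n-1}$. Other values of $t>0$ are treated alike, with $0<\theta\le1$. For kernels, we translate $x'$ and $y'$ together. All statements are local, and we shrink the cutoffs finitely many times.

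Let $\Phi(x)=(x',x_n+h(x'))$. Then $\sigma\circ\Phi$ does not depend on $x'$. The vector $\Phi(x)-\Phi(y)$ has length comparable to $|x-y|$, and its derivatives and quotients above are $O(|x-y|)$. Those of $\Phi$ and $\nabla\Phi$ are bounded. By \eqref{eq:G} and the chain rule, the compositions with $\Phi$ of $G$ and of $(\partial_x+\partial_y)G$ have $t$ derivatives in $\mathcal K_{n-1}$, and so does $K$. The composition of $\nabla_xG$ with $\Phi$ has $t$ derivatives in $\mathcal K_n$.

Now compose $v=\lambda\G(\hat\rho v)+\text{const}$ with $\Phi$. The part of the integral away from the point is a smooth function of $\Phi(x)$. Suppose that $v\circ\Phi$ has $t'\le t$ derivatives in $L^\infty$. By the Leibniz rule it has $t'$ derivatives in $C^{0,\delta}$ for every $\delta<1$. The characterization of H\"older spaces by second differences then gives $t'+\frac12$ derivatives in $L^\infty$. Starting from $t'=\frac12$, we conclude that $v\circ\Phi$ has $t$ derivatives in every $C^{0,\delta}$.

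By Lemma~\ref{lem:kernel}, the same is true of $Z[v]\circ\Phi$. By \eqref{eq:W}, it is true of $(\nabla R)\circ\Phi$, and hence of $A_i\circ\Phi$. In the flat case $R$ is smooth, and $v$ is not needed.

\smallskip
\emph{Step 3: Induction.}
Apply $j$ derivatives and one quotient to \eqref{eq:slope}, and let $g^*$ be the result of applying them to $g$. Then $g^*$ is bounded and $L_Kg^*+A_ng^*=f$. Here $f$ is a sum of terms $A'$, $A'g'$ and $L_{K'}g'$. By Step 2, $A'$ is bounded in every $C^{0,\delta}$ and $K'$ is bounded in $\mathcal K_{n-1}$. Each $g'$ is a translated derivative of $g$ of order at most $j$, or a quotient of a derivative of lower order, so it is bounded in $C^{0,\theta}$.

Lemmas~\ref{lem:kernel} and~\ref{lem:log} now bound $g^*$ in $C^{0,\delta}$ for every $\delta<\theta$, uniformly in $e$. For $\theta=\frac34$ this gives $\nabla h\in C^{j,1}$. For $\theta=1$ it gives $\nabla h\in C^{j+1,3/4}$. Each step applies at every regular point, so $h\in C^\infty$.
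\end{proof}

\section{Blow-up problem \eqref{eq:J}}\label{sec:cones}

In this section, a \emph{minimizer} is a continuous $U\in H^1_{\rm loc}(\overline{\R^{n+1}_+})$ that minimizes \eqref{eq:J} under compactly supported perturbations. We write $u=U|_{\R^n}$ and $D=\{u>0\}$. A \emph{minimizing cone} is a minimizer that is homogeneous of degree one. Every such cone is singular at the origin, since a flat interface has the profile $\pi^{-1}x_1\log(1/|x_1|)$.

For $n\ge2$, bounded $\sigma$, and bounded $f$ with compact support, put
\[
\mathcal P\sigma(x)=\int_{\R^n}\bigl[G_0(x-y)-G_0(y)-x\cdot\nabla G_1(-y)\bigr]\sigma(y)\,dy,\qquad \mathcal I(f)=\frac12\int f\,(G_0*f).
\]
The function $\mathcal P\sigma$ is harmonic in $\R^{n+1}_+$ and grows at most like $|x|\log|x|$, and $-\partial_{n+1}\mathcal P\sigma$ is the Poisson integral of $\sigma$. By reflection and Liouville's theorem, $\mathcal P1=-x_{n+1}$. If $D$ is a cone, then $t^{-1}\mathcal P\chi_D(tx)-\mathcal P\chi_D(x)$ is a fixed nonzero multiple of $\log t\int_{D\cap S^{n-1}}x\cdot y\,dS_y$. Thus $\mathcal P\chi_D$ is homogeneous exactly when
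\begin{equation}\label{eq:bal}
\int_{D\cap S^{n-1}}y\,dS_y=0 .
\end{equation}

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] A minimizer is harmonic, with $|\{u=0\}|=0$ and $-\partial_{n+1}U=\chi_D$.
\item[(ii)] A harmonic $U$ with $-\partial_{n+1}U=\sigma\in L^\infty$ is a minimizer if and only if
\begin{equation}\label{eq:minphi}
\int_{\R^n}\bigl[(u+\varphi)_+-u_+-\sigma\varphi\bigr]\le\frac12\int_{\R^{n+1}_+}|\nabla\varphi|^2\qquad\text{for all }\varphi\in C_c^\infty(\R^{n+1}).
\end{equation}
If $n\ge2$ and $\sigma=\chi_D$, this is equivalent to
\begin{equation}\label{eq:minset}
\int uf+\mathcal I(f)\le0\qquad\text{for all }f=\chi_{D'}-\chi_D\text{ with compact support}.
\end{equation}
\item[(iii)] A function independent of $x_n$ is a minimizer in dimension $n$ if and only if it is one in dimension $n-1$.
\item[(iv)] If $U$ is a minimizer and $|u(y)|\le C|y-x_0|$ near $x_0$, then every sequence $U(x_0+r\,\cdot)/r$ with $r\to0$ has a subsequence converging locally uniformly to a minimizing cone.
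\end{enumerate}
\end{lem}
\begin{proof}
(i) The one-sided first variation gives $\int\nabla U\cdot\nabla\varphi\ge\int_D\varphi+\int_{\{u=0\}}\varphi_+$. Apply it to $\varphi$ and $-\varphi$.

(ii) Expanding $J(U+\varphi)$ gives \eqref{eq:minphi}. Its left side is the supremum of $\int f(u+\varphi)$ over the functions $f$ in \eqref{eq:minset}. Also, $\sup_\varphi(\int f\varphi-\frac12\int|\nabla\varphi|^2)=\mathcal I(f)$.

(iii) In one direction, integrate \eqref{eq:minphi} in $x_n$. In the other, multiply $\varphi$ by a cutoff in $x_n$ with a long plateau.

(iv) Locally, $U$ is the single layer potential of a cutoff of $\chi_D$ plus a smooth function. So $\partial_{n+1}U$ is locally bounded, and $|U(y)|\le C|y-x_0|$ near $x_0$ in the half-space. The rescalings are locally bounded and have bounded Neumann data. They are therefore compact in $C_{\rm loc}\cap H^1_{\rm loc}$, and \eqref{eq:minphi} passes to the limit. Following Weiss \cite{We}, compare $U$ in $B_r=B_r(x_0)$ with the homogeneous extension of its boundary values. This yields
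\[
\frac d{dr}\Bigl(\frac{J(U;B_r)}{r^{n+1}}-\frac1{2r^{n+2}}\int_{(\partial B_r)^+}U^2\Bigr)\ge\frac1{2r^{n+1}}\int_{(\partial B_r)^+}\Bigl(\partial_rU-\frac Ur\Bigr)^2 .
\]
The quantity on the left is monotone and bounded. It is thus constant for any limit, which must be homogeneous.
\end{proof}

The local representation used in (iv) shows that Section~\ref{sec:reg} applies to $u$. We next compute the second variation under deformations of $D$. Formulas of this kind appear in \cite{FFMMM}, and Hardy-type test functions were used for nonlocal minimal cones in \cite{DPW}.

\begin{lem}\label{lem:stab}
Let $n\ge2$, and let $U$ be a minimizing cone such that all zeros of $u$ on $S^{n-1}$ are regular. Let $\mathcal L=\partial D\cap S^{n-1}$, let $\nu$ be the inner normal of $D$, and put $d=\frac{n-1}2$. Then $\mathcal L\neq\emptyset$, $\int_{\mathcal L}\nu=0$, and
\begin{equation}\label{eq:stab}
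\int_{\mathcal L}\int_{\mathcal L}\int_\R\Bigl[\frac{1-\nu\cdot\nu'\cosh(ds)}{(2\cosh s-2c)^d}+\frac{\nu\cdot\nu'}2\Bigr]\,\mathrm ds\,\mathrm d\xi\,\mathrm d\xi'\le0,
\end{equation}
where $c=\xi\cdot\xi'$, $\nu=\nu(\xi)$ and $\nu'=\nu(\xi')$.
\end{lem}
\begin{proof}
By Liouville's theorem, $U=\mathcal P\chi_D+q\cdot x$ for some $q\in\R^n$. So \eqref{eq:bal} holds, and the divergence theorem in $D\cap B_1$ gives $\int_{\mathcal L}\nu=0$. If $\mathcal L$ were empty, $u$ would be linear and of one sign, hence zero. This contradicts Lemma~\ref{lem:basic}(i).

By Theorem~\ref{thm:smooth}, $\mathcal C=\partial D\setminus\{0\}$ is smooth. Let $\phi\in C_c^\infty(\R^n\setminus\{0\})$ be radial. Let $\Phi_t$ be the flow of a compactly supported smooth field $V$ with $V=\phi\nu$ on $\mathcal C$. Let $I(t)$ be the left side of \eqref{eq:minset} for $D'=\Phi_t(D)$, so that $I(t)\le0=I(0)$. Define $I_\epsilon$ in the same way from $G_\epsilon$ and the smooth function $u_\epsilon=u-(G_0-G_\epsilon)*\chi_D$.

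For a large ball $B$, the difference $I-I_\epsilon$ is a constant plus
\[
\frac12\iint_{(D\cap B)^2}(G_0-G_\epsilon)(\Phi_tx-\Phi_ty)\,\det\nabla\Phi_t(x)\,\det\nabla\Phi_t(y)\,dx\,dy .
\]
The first two $t$-derivatives of the integrand are $O(|x-y|^{1-n})$ and vanish for $|x-y|>C\epsilon$. Hence $I\in C^2$ and $0\ge I''(0)=\lim_{\epsilon\to0}I_\epsilon''(0)$. For the smooth kernel,
\[
I_\epsilon''(0)=\iint_{\mathcal C^2}G_\epsilon(x-y)\phi(x)\phi(y)-\int_{\mathcal C}\phi\operatorname{div}(u_\epsilon V),\qquad
\nabla u_\epsilon(x)=q+\lim_{R\to\infty}\int_{\mathcal C\cap B_R}G_\epsilon(x-y)\nu(y).
\]
In the second formula, the term on $\partial B_R$ disappears by \eqref{eq:bal}. Since $u_\epsilon\to0$ on $\mathcal C$ and $\int_{\mathcal C}\phi^2q\cdot\nu=0$, we obtain
\[
\lim_{R\to\infty}\int_{\mathcal C}\int_{\mathcal C\cap B_R}G_0(x-y)\,\phi(x)\bigl[\phi(y)-\phi(x)\,\nu(x)\cdot\nu(y)\bigr]\le0 .
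\]

Take $\phi=|x|^{-d}\eta(\log|x|)$ with $\int\eta^2=1$, and write $x=e^a\xi$, $y=e^{a+s}\xi'$. Up to the factor $c_n$, the integrand becomes
\[
\frac{\eta(a)\eta(a+s)-\eta(a)^2e^{ds}\,\nu\cdot\nu'}{(2\cosh s-2c)^{d}} .
\]
Add $\eta(a)^2\,\nu\cdot\nu'\chi_{\{s>0\}}$, whose integral in $\xi'$ is zero. The integral then converges absolutely. Integrate in $a$ and symmetrize in $s$. This gives \eqref{eq:stab} with the number $1$ replaced by $\int\eta(a)\eta(a+s)\,\mathrm da$. The two differ by at most $\frac12s^2\int\eta'^2$, so it remains to let $\int\eta'^2\to0$.
\end{proof}

In dimension four, the integrand of \eqref{eq:stab} is not positive. We correct it by a null Lagrangian built from the following function, which is constructed in Appendix~B.

\begin{lem}\label{lem:cal}
For $0<z<1$, put $H=\frac1{2z}-\log z-1.72$ and $F_*=\frac1{2z}-\frac1{8\sqrt z}$. There is a continuous function $\Psi$ on $[0,1]$, piecewise smooth on $(0,1]$, with $\Psi(0)=\Psi(1)=0$ and $\Psi'=O(z^{-1/2})$, such that
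\[
|H-\Psi'|\le F_*,\qquad \Bigl|(1-2z)H-\frac{\Psi}{z(1-z)}\Bigr|\le F_* .
\]
\end{lem}

\begin{thm}\label{thm:nocones}
There are no minimizing cones in dimensions $1\le n\le4$.
\end{thm}
\begin{proof}
\emph{Step 1: Reduction.}
If $n=1$, a cone is linear. Then $\chi_D$ is constant and $u=0$, which contradicts Lemma~\ref{lem:basic}(i). We proceed by induction. At a singular zero $x_0\ne0$, Lemma~\ref{lem:basic}(iv) would give a minimizing cone that is invariant in the direction $x_0$, and hence a cone in dimension $n-1$. So Lemma~\ref{lem:stab} applies. We show that the left side of \eqref{eq:stab} is positive. Put $z=(1-c)/2$.

\smallskip
\emph{Step 2: Dimensions two and three.}
The integrand of \eqref{eq:stab} is $(1-\Theta\,\nu\cdot\nu')(2\cosh s-2c)^{-d}$, where
\[
\Theta=\cosh\tfrac s2-\sqrt{\sinh^2\tfrac s2+z}\quad\text{if }n=2,\qquad \Theta=c\quad\text{if }n=3 .
\]
In both cases $|\Theta|<1$ almost everywhere.

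\smallskip
\emph{Step 3: The kernels in dimension four.}
Substitute $t=\sinh\frac s2$, and use $\cosh\frac{3s}2=(1+4t^2)\cosh\frac s2$. We find
\[
\int_\R\Bigl[\frac{\cosh\frac{3s}2}{(2\cosh s-2c)^{3/2}}-\frac12\Bigr]ds=\frac1{2z}-\log z+\text{const}.
\]
The constant is irrelevant because $\int_{\mathcal L}\nu=0$. So \eqref{eq:stab} reads $\iint F\le\iint H\,\nu\cdot\nu'$, where $F=\int_\R(2\cosh s-2c)^{-3/2}ds$. The further substitution $t=\sqrt z\tan\psi$ gives
\[
2zF=\int_0^{\pi/2}\frac{\cos^2\psi\,d\psi}{\sqrt{1-(1-z)\sin^2\psi}}=\sum_{i\ge0}f_i(1-z)^i,\qquad f_i=\frac{\pi}{4(i+1)}\,16^{-i}\binom{2i}i^2 .
\]
Here $\sum f_i=1$, and $f_i<\frac1{4i(i+1)}$ for $i\ge1$ by Wallis' inequality. Consequently,
\[
1-2zF<\sum_{i\ge1}\frac{1-(1-z)^i}{4i(i+1)}=\frac{-z\log z}{4(1-z)}\le\frac{\sqrt z}4,
\]
that is, $F>F_*$.

\smallskip
\emph{Step 4: A null Lagrangian.}
Fix $\xi\in\mathcal L$, and use polar coordinates $\xi'=\cos\theta\,\xi+\sin\theta\,\omega$ on $S^3$, with $\omega\in S^2$. Put $a=\nu\cdot\omega$ and $\nu^\perp=\nu-a\omega$. For $\xi'\in\mathcal L$, put $a'=\nu'\cdot\partial_\theta$ and $b=\nu^\perp\cdot\nu'$. Then
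\[
\nu\cdot\nu'=(1-2z)aa'+b,\qquad |aa'|+|b|\le|aa'|+\sqrt{1-a^2}\sqrt{1-a'^2}\le1 .
\]
Consider the field $V=\Psi'(z)\,\nu^\perp+\frac{\Psi(z)}{z(1-z)}\,a\,\partial_\theta$ on $S^3$. We have $\nu^\perp=\nabla_{S^2}a$, $\Delta_{S^2}a=-2a$ and $\sin^2\theta=4z(1-z)$. So the divergences of its two terms are $-2a\Psi'/\sin\theta$ and $2a\Psi'/\sin\theta$, and $\operatorname{div}V=0$.

The field is $O(1/\theta)$ near $\xi$ and bounded near $-\xi$, so it has no flux at these points. The divergence theorem in $D\cap S^3$ gives $\int_{\mathcal L}V\cdot\nu'=0$; corners of $\Psi$ are handled by mollification and dominated convergence. By Lemma~\ref{lem:cal},
\[
\iint H\,\nu\cdot\nu'=\iint\Bigl[(H-\Psi')\,b+\Bigl((1-2z)H-\frac\Psi{z(1-z)}\Bigr)aa'\Bigr]\le\iint F_*<\iint F .
\]
This contradicts Step 3.
\end{proof}

We now show that singular cones do exist two dimensions higher.

\begin{thm}\label{thm:simons}
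Let $D=\{(x',x'')\in\R^3\times\R^3:|x'|>|x''|\}$. Then $U=\mathcal P\chi_D$ is a minimizing cone in dimension $n=6$, and $\{u>0\}=D$.
\end{thm}
\begin{proof}
By \eqref{eq:bal}, $U$ is homogeneous. Its trace $u=\mathcal P(\chi_D-\frac12)$ is odd under $x'\leftrightarrow x''$. We use the following classical formula for a spherical harmonic $Y$ of degree $l$ on $S^5$:
\begin{equation}\label{eq:riesz}
G_0*(|x|^{-a}Y)=\kappa_l(a)\,|x|^{1-a}Y,\qquad \kappa_l(a)=\frac{\Gamma(\frac{l+a-1}2)\,\Gamma(\frac{l+6-a}2)}{2\,\Gamma(\frac{l+a}2)\,\Gamma(\frac{l+7-a}2)} .
\end{equation}
It holds for $1-l<a<6+l$ when one integrates over spheres first, by \cite[Chapter IV, \S4]{SW} and analytic continuation in $a$. With $L=l+2$,
\[
\kappa_l(3)=\kappa_l(4)=\frac1L,\qquad \kappa_l(0)=\frac1L+\frac{6L^2-9}{L(L^2-1)(L^2-9)} .
\]
Let $\mathcal T$ be the operator on $S^5$ with multiplier $1/L$. In this proof, integrals over spheres use probability measures.

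\smallskip
\emph{Step 1: Invariant functions.}
A function on $S^5$ that is invariant under $O(3)\times O(3)$ depends only on $t=|x'|^2-|x''|^2=\cos\vartheta$, and the measure is $\frac2\pi\sin^2\vartheta\,d\vartheta$. The invariant harmonics are $Y_j=\sin j\vartheta/\sin\vartheta$, $j\ge1$, with $L=2j$. They are also the zonal harmonics of $S^3$. We therefore regard invariant functions as zonal functions on $S^3$. Then $D$ is a hemisphere, and $\mathcal T$ has the kernel $1/(4(1-\xi\cdot\xi'))$.

If $A$ is a cap of radius $\vartheta<\pi/2$, then
\begin{equation}\label{eq:cap}
\mathcal T\chi_A=\frac{\vartheta}{2\pi}\qquad\text{on }\partial A .
\end{equation}
Indeed, a geodesic leaving $\partial A$ at angle $\arccos s$ to the inner normal stays in $A$ for the length $\theta=2\arctan(s\tan\vartheta)$. So the potential is $\frac1{4\pi}\int_0^1(\theta+\sin\theta)\,ds$, and $\theta+\sin\theta=(s\theta)'$.

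\smallskip
\emph{Step 2: A lower bound for $u$.}
We have $\chi_D-\frac12=\sum_{i\ge1}\frac{(-1)^{i-1}4i}{\pi(4i^2-1)}Y_{2i}$, where $Y_2=2t$ and $|Y_{2i}|\le2i|t|$. So, for $t\ge0$,
\[
2\pi\bigl(u-\mathcal T(\chi_D-\tfrac12)\bigr)\ge\Bigl(b_4-\sum_{i\ge2}b_{4i}\Bigr)t,\qquad b_L=\frac{4L(6L^2-9)}{(L^2-1)(L^2-4)(L^2-9)} .
\]
Now $b_4=\frac{116}{105}$, while for $L\ge8$
\[
b_L\le\frac{12}{11}\cdot\frac{24L}{(L^2-4)^2}=\frac{36}{11}\Bigl(\frac1{(L-2)^2}-\frac1{(L+2)^2}\Bigr).
\]
Thus $\sum_{i\ge2}b_{4i}\le\frac1{11}<b_4-1$. Since $\mathcal T1=\frac12$,
\begin{equation}\label{eq:ulow}
u\ge\mathcal T\chi_D-\frac14+\frac t{2\pi}\qquad\text{on }D\cap S^5 .
\end{equation}
Reflection in the equator of $S^3$ shows that $\mathcal T\chi_D\ge\frac14$ on $D$. Hence $\{u>0\}=D$.

\smallskip
\emph{Step 3: Reduction to invariant sets.}
In \eqref{eq:minset}, the interaction between $D'\setminus D$ and $D\setminus D'$ is nonpositive. As $u$ is odd, it suffices to prove
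\begin{equation}\label{eq:goal}
\mathcal I(\chi_E)\le\int_Eu\qquad\text{for bounded }E\subset D .
\end{equation}
Let $\bar\chi$ be the average of $\chi_E$ over $O(3)\times O(3)$. By concavity of the minimum,
\[
\mathcal I(\chi_E)\le\frac12\iint G_0(x-y)\min(\bar\chi(x),\bar\chi(y))=\int_0^1\mathcal I(\chi_{\{\bar\chi>s\}})\,ds .
\]
So we may assume that $E$ is invariant.

\smallskip
\emph{Step 4: Reduction to the sphere.}
Let $E_r=\{\xi\in S^5:r\xi\in E\}$ and $m(r)=|E_r|\le\frac12$. The form $\mathcal I$ splits over spherical harmonics. The radial kernel of each degree is nonnegative, because $|r\xi-r'\xi'|^{-5}$ is a power series in $\xi\cdot\xi'$ with positive coefficients. Schur's test with the function $r^{-3}$, together with \eqref{eq:riesz}, gives for normalized $Y$
\[
|S^5|^{-1}\mathcal I(f(r)Y)\le\frac1{2L}\int f^2r^6\,dr .
\]

For the radial part $m$ we can do better, by an ordering argument as in nonlocal calibrations \cite{Ca}. Write $m(r)m(r')=\int_0^{m(r)}\int_0^{m(r')}ds'\,ds$. By symmetry, we may keep only the pairs with $s'r'^4<sr^4$ and drop the factor $\frac12$. After scaling,
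\[
|S^5|^{-1}\mathcal I(m)\le\int_0^\infty r^6\int_0^{m(r)}\bigl(G_0*\min(\tfrac12,s|\cdot|^{-4})\bigr)(e_1)\,ds\,dr .
\]
Since $G_0$ is subharmonic away from $0$, the mean of $G_0(e_1-\cdot)$ over a centered sphere of radius less than one is at least $c_6$. Also $c_6|S^5|=\frac38$ and $\kappa_0(4)=\frac12$. The inner integrand is therefore at most
\[
\frac s2-\frac38\int_0^{(2s)^{1/4}}\Bigl(\frac s{r^{4}}-\frac12\Bigr)r^5\,dr=\frac s2-\frac{(2s)^{3/2}}{16}.
\]
Summing over all degrees, we see that \eqref{eq:goal} follows if every invariant $E\subset D\cap S^5$ of measure $m$ satisfies
\begin{equation}\label{eq:sphere}
\int_Eu-\frac12\langle\chi_E,\mathcal T\chi_E\rangle+\frac{(2m)^{5/2}}{80}\ge0 .
\end{equation}

\smallskip
\emph{Step 5: Proof of \eqref{eq:sphere}.}
We work on $S^3$ and put $A=D\setminus E$. By \eqref{eq:ulow}, the first two terms of \eqref{eq:sphere} are at least
\[
\frac12\langle\chi_D,\mathcal T\chi_D\rangle-\frac12\langle\chi_A,\mathcal T\chi_A\rangle+\int_E\Bigl(\frac t{2\pi}-\frac14\Bigr).
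\]
Among subsets of a sphere with given measure, caps maximize the self-interaction of any kernel that decreases with distance \cite{BT}. So for fixed $m$ this expression is smallest when $A$ is a polar cap and $E=\{0<t<t_1\}$. Letting the cap grow and using \eqref{eq:cap}, we find that its value is then
\[
\int_E\Bigl(\frac{\vartheta+t}{2\pi}-\frac14\Bigr)=-\frac1{\pi^2}\int_0^{t_1}(\arcsin t-t)\sqrt{1-t^2}\,dt\ge-\frac{t_1^4}{12\pi^2}.
\]
Here we used $\arcsin t-t\le t^3/(3\sqrt{1-t^2})$. Finally, $2m=\frac4\pi\int_0^{t_1}\sqrt{1-t^2}\,dt\ge t_1$ by concavity, and $12\pi^2>80$. This proves \eqref{eq:sphere}.
\end{proof}

\section{Minimization problem \eqref{eq:min}}\label{sec:min}

We return to the solution $\hat\rho$. Fix a multiplier, let $W$ be given by Lemma~\ref{lem:mult}, and let $\F_{\rm sing}$ be the set of singular zeros of $W$ in $\F$. By Proposition~\ref{prop:dich}, this set is closed. We first identify the blow-ups at its points.

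\begin{thm}\label{thm:blowup}
Let $0\in\F_{\rm sing}$, with $T_0\Sigma=\R^n$ and inner normal $e_{n+1}$. Every sequence $W(r\,\cdot)/r$ with $r\to0$ has a subsequence converging locally uniformly to the trace $u$ of a minimizer of \eqref{eq:J}.
\end{thm}
\begin{proof}
We identify bounded parts of $\Sigma/r$ with parts of $\R^n$ by projection, and pass to subsequences freely.

\smallskip
\emph{Step 1: The limit.}
We may assume that $p(0,r)\to q$ and $\sigma(r\,\cdot)\overset*\rightharpoonup\sigma_\infty$. Since $W-\mathcal S\sigma\in C^1$, we have
\[
\frac{W(rx)}r=p(0,r)\cdot x+\int_{\Sigma/r}\bigl[G_0(x-y)-G_0(y)-x\cdot\nabla G_1(-y)\bigr]\sigma(ry)\,dS_y+o(1).
\]
The bracket is locally integrable and is $O(|y|^{-n-1})$ at infinity. So the limit $u$ is the trace of $U=q\cdot x+\mathcal P\sigma_\infty$. It satisfies $|u|\le M|x|$, and it satisfies \eqref{eq:sign} with $\sigma_\infty$.

\smallskip
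\emph{Step 2: The limit does not depend on the multiplier.}
Let $\widetilde W$ come from another multiplier. Then $\widetilde W-W$ is $C^1$ and vanishes at $0$. So the blow-up of $\widetilde W$ is $u+\ell$ with $\ell$ linear, and it also satisfies \eqref{eq:sign} with $\sigma_\infty$.

Suppose $\ell\ne0$. At each point off $\{\ell=0\}$, one of $u$ and $u+\ell$ is nonzero. Thus $\sigma_\infty$ is identically $0$ or $1$ on each side of this hyperplane. If the two values differ, then $u$ is a smooth function plus $\pi^{-1}x_1\log(1/|x_1|)$ in suitable coordinates, contrary to $|u|\le M|x|$. If they agree, then $u$ and $u+\ell$ are linear and of one sign, so both vanish. Hence $\ell=0$.

\smallskip
\emph{Step 3: Approximate multipliers.}
Fix $\varphi\in C_c^\infty(\R^{n+1})$, and apply Lemma~\ref{lem:opt} to $\psi_r=\mu r\varphi(\cdot/r)$. We obtain bounded $(X_r,\tau_r)$. Put $g_r=w_{X_r}-\tau_r$; it belongs to $\mathcal V$ because $u_0$ is constant. Both $\int_\Sigma|\psi_r|$ and $\int_\Omega|\nabla\psi_r|^2$ are $O(r^{n+1})$, so \eqref{eq:opt} gives
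\[
\int_\Sigma\hat\rho z_{X_r}+\mu\D(g_r)\le Cr^{n+1}.
\]
Thus $(X_r,\tau_r)$ converges to a multiplier $(X,\tau)$, and $z_{X_r}\to0$ uniformly. Since $n+1\ge3$, Lemma~\ref{lem:rigid} gives $|g_r(0)|\le Cr^{6/5}$.

Let $g=w_X-\tau=\tau(e^{2\mu\widetilde W}-1)$. As $0$ is singular, $|P(x)-P(0)|\le C|x|$. By Lemma~\ref{lem:eig}, the same bound holds for each $u_i$. Since $g_r\to g$ in $\mathcal V$ and $g(0)=0$, it follows that
\[
|g_r(x)-g(x)|\le Cr^{6/5}+o(1)|x| .
\]
By Step 2, $g_r(r\,\cdot)/r\to2\tau\mu u$ locally uniformly.

\smallskip
\emph{Step 4: Minimality.}
We have $w_{X_r}\to\tau$ uniformly on the support of $\psi_r$. So the rescalings of $(1+\psi_r)^2w_{X_r}-\tau_r$ converge to $2\tau\mu(u+\varphi)$. The first term of \eqref{eq:opt} is at least $-o(r^{n+1})$. Divide \eqref{eq:opt} by $r^{n+1}$, and recall that the integrand of $\D$ is nonnegative. In the limit,
\[
2\tau\mu^2\int_{\R^n}\bigl[(u+\varphi)_+-\sigma_\infty(u+\varphi)\bigr]\le\tau\mu^2\int_{\R^{n+1}_+}|\nabla\varphi|^2 .
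\]
Since $\tau>0$ and $\sigma_\infty u=u_+$, this is \eqref{eq:minphi}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^N$, $N\ge3$, be a bounded connected domain with $C^\infty$ boundary, and let $k\ge1$. Every solution of \eqref{eq:min} equals $\alpha+(\beta-\alpha)\chi_{\hat D}$ almost everywhere, for an open set $\hat D\subset\partial\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] If $N\le5$, then $\partial\hat D$ is a compact embedded $C^\infty$ hypersurface of $\partial\Omega$. In particular, $\hat D$ has finitely many components.
\item[(ii)] If $N\ge6$, then $\partial\hat D$ is an embedded $C^\infty$ hypersurface outside a closed set of Hausdorff dimension at most $N-6$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:smooth}, $\F\setminus\F_{\rm sing}$ is a $C^\infty$ hypersurface. For a minimizer $U$ of \eqref{eq:J}, put
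\[
S(U)=\{x\in\R^n:\ |u(y)|\le M|y-x|\text{ for all }y\in\R^n\},
\]
with the constant $M$ that Proposition~\ref{prop:dich} gives for $W$. Under a blow-up, limits of rescaled points of $\F_{\rm sing}$, or of $S(U)$, belong to the set $S$ of the limit.

If $\F_{\rm sing}\neq\emptyset$, then Theorem~\ref{thm:blowup} and Lemma~\ref{lem:basic}(iv) produce a minimizing cone in dimension $n$. By Theorem~\ref{thm:nocones}, $\F_{\rm sing}$ is therefore empty when $n\le4$.

For $n\ge5$ we use Federer's dimension reduction \cite[Chapter 11]{Gi}. A set of positive $\mathcal H^s$ measure has positive upper $\mathcal H^s_\infty$ density at $\mathcal H^s$-almost all of its points, and $\mathcal H^s_\infty$ is upper semicontinuous under Hausdorff convergence of compact sets. Suppose that $\mathcal H^s(\F_{\rm sing})>0$ for some $s\in(n-5,n-4)$. Two blow-ups at such density points give a minimizing cone with $\mathcal H^s(S(U))>0$. A further blow-up, at a density point other than the origin, gives a cone invariant in one direction. By Lemma~\ref{lem:basic}(iii), this is a minimizing cone in dimension $n-1$, and $\mathcal H^{s-1}(S)>0$ for it if $s>1$. After $n-4$ such steps we reach a minimizing cone in dimension four, which is impossible. Hence $\dim\F_{\rm sing}\le n-5=N-6$.

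In all cases $|\F|=0$. Put $\hat D=\Sigma\setminus\supp(1-\sigma)$. Then $\sigma=\chi_{\hat D}$ almost everywhere and $\partial\hat D=\F$.
\end{proof}

\begin{rem}[The dimension bound for \eqref{eq:J}]
The same proof applies to minimizers of \eqref{eq:J} with $n\ge2$. Their free boundary is $C^\infty$ for $n\le4$, and otherwise has a singular set of dimension at most $n-5$. For every $n\ge6$, Theorem~\ref{thm:simons} and Lemma~\ref{lem:basic}(iii) give a minimizer whose singular set has dimension $n-6$. So the bound can be improved by at most one.
\end{rem}

\section{Conclusion}\label{sec:conc}

We have shown that the materials in a minimizing Steklov design meet along a smooth interface in dimensions three to five, for every eigenvalue. At a regular point the slope of $W$ grows logarithmically, and this flattens the interface. Points of bounded slope lead to minimizing cones of \eqref{eq:J}, which first exist for $n=5$ or $n=6$.

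Two questions remain. The first is whether a minimizing cone exists for $n=5$. If not, the proof of Theorem~\ref{thm:main} gives smoothness for $N=6$ and the bound $N-7$ in general. The second is to find a smooth domain in $\R^7$ for which a solution of \eqref{eq:min} has the Simons cone as a blow-up.

\section*{Appendix A: Proof of Lemma~\ref{lem:log}}

\emph{Step 1: Localization.}
Let $\eta\in C_c^\infty(B)$ equal one on $B'$. Weakly on $\R^m$,
\[
(L_K+f_1)(\eta g)=\eta f_0+\int K(x,y)(\eta(x)-\eta(y))g(y)\,dy,
\]
and the last kernel is in $\mathcal K_{m-1}$. Let $0\le\chi_r(x-y)\le1$ be a radial cutoff at scale $r$, equal to one for $|x-y|\le r$ and to zero for $|x-y|\ge2r$. The kernel $K(1-\chi_{r_0})$ contributes to the left side a Lipschitz function and the term $a\eta g$, where $a=\int K(1-\chi_{r_0})\,dy$ is Lipschitz. On $\supp\eta$ we have $a\ge c\log(1/r_0)-C$. Fix $r_0$ so small that $V=a+f_1\ge1$ there.

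Regard all these functions as living on a large torus, and extend $V$ from $\supp\eta$ to a function $V\ge1$ of class $C^{0,\delta}$. Using a symmetric partition of unity, choose a symmetric kernel $0\le K'\in\mathcal K_m$ that equals $K\chi_{r_0}$ when $x$ or $y$ lies in $\supp\eta$, and is at least $c|x-y|^{-m}$ for all $|x-y|\le r_0$. Then, weakly on the torus,
\[
(L_{K'}+V)(\eta g)=f,\qquad \|f\|_{C^{0,\delta}}\le C(\|g\|_\infty+\|f_0\|_{C^{0,\delta}}).
\]

\smallskip
\emph{Step 2: A H\"older solution.}
Let $f\in C^{0,\delta}$ be arbitrary, and put $K_\epsilon=K'(1-\chi_\epsilon)$. The equation $(L_{K_\epsilon}+V)\phi=f$ reads
\[
\phi(x)=\frac{f(x)+\int K_\epsilon(x,y)\phi(y)\,dy}{V(x)+\int K_\epsilon(x,y)\,dy}.
\]
The right side is a contraction in $L^\infty$. Its fixed point satisfies $\|\phi\|_\infty\le\|f\|_\infty$ and belongs to $C^{0,\delta}$. With $r=|x-\tilde x|$, Lemma~\ref{lem:kernel} gives
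\[
|\phi(x)-\phi(\tilde x)|\int_{|y-x|>2r}K_\epsilon(x,y)\,dy\le C\bigl(\|f\|_{C^{0,\delta}}+[\phi]_\delta\bigr)r^\delta,
\]
with $C$ independent of $\epsilon$. The integral exceeds $2C$ when $r$ and $\epsilon$ are below a fixed $r_1>0$. For $r\ge r_1$ we use the $L^\infty$ bound. Thus $\|\phi\|_{C^{0,\delta}}\le C\|f\|_{C^{0,\delta}}$. Letting $\epsilon\to0$, we obtain a solution of $(L_{K'}+V)\phi=f$ with this bound.

\smallskip
\emph{Step 3: Uniqueness.}
Take $f$ from Step 1. By symmetry of $K'$, the function $\eta g-\phi$ is orthogonal to $(L_{K'}+V)C^\infty$. By approximation in $C^{0,\delta'}$ with $\delta'<\delta$, it is orthogonal to $(L_{K'}+V)C^{0,\delta}$. This space contains $C^{0,\delta}$ by Step 2. Hence $\eta g=\phi$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:cal}}

Put $E_1=\frac14\sqrt z$ and $E_2=0.97+\log z-\frac14\sqrt z$. The difference $E_2-E_1$ is increasing on $(0,1]$ and vanishes at a point $z_0\in(0.5,0.6)$. Define
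\[
E=\max(E_1,E_2),\qquad \Psi=E-0.72z-z\log z .
\]
Then $\Psi(0)=\Psi(1)=0$ and $\Psi'=O(z^{-1/2})$. Moreover, $H-\Psi'=\frac1{2z}-E'$ equals $F_*$ for $z<z_0$ and $-F_*$ for $z>z_0$. This proves the first inequality. The second is $|Y|\le T$, where
\begin{align*}
Y&=z(1-z)(1-2z)H-\Psi=\tfrac12-\tfrac52z+z^2+(3z^2-2z^3)(1.72+\log z)-E,\\
T&=z(1-z)F_*=(1-z)\bigl(\tfrac12-\tfrac18\sqrt z\bigr).
\end{align*}

\emph{Case 1: $z\le z_0$.} Here
\[
T-Y=z\bigl[2-z-(3z-2z^2)(1.72+\log z)\bigr]+\tfrac18\sqrt z(1+z).
\]
Since $z\le0.6$, the bracket is at least $1.4-1.08\cdot1.21>0$. Next, we use the tangent line bounds $z\log z\ge(1-\log2)z-\frac12\ge0.3z-0.5$ and $\sqrt z\le\frac13+\frac34z$. They give
\begin{align*}
T+Y&=1-3z+z^2+(3z^2-2z^3)(1.72+\log z)-\tfrac18\sqrt z(3-z)\\
&\ge0.875-4.74z+8.15z^2-4.04z^3\ \ge\ (z-0.43)^2(4.66-4.04z)\ \ge\ 0 .
\end{align*}
The comparison of the two cubics holds coefficient by coefficient.

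\smallskip
\emph{Case 2: $z\ge z_0$.} With $w=1-z\le\frac12$, we have
\[
Y=\tfrac12w+w^2-\tfrac14(1-\sqrt z)-(3w^2-2w^3)(1.72+\log z).
\]
Since $1-\sqrt z\ge\frac w2$, $3w^2-2w^3\ge2w^2$ and $1.72+\log z\ge1$, we get $Y\le\frac38w\le T$. For the lower bound, note that
\[
\tfrac14(1-\sqrt z)+\tfrac18w\sqrt z=\frac w8\Bigl(\frac2{1+\sqrt z}+\sqrt z\Bigr)\le\frac w4,\qquad \log z\le-w-\tfrac12w^2 .
\]
Therefore
\[
T+Y\ge w\bigl(0.75-4.16w+6.44w^2-0.5w^3-w^4\bigr)\ge w\bigl(0.75-4.16w+5.94w^2\bigr)\ge0,
\]
because $4.16^2<3\cdot5.94$. \qed

\end{document}
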